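\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathbb{S}^r_d}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\begin{frontmatter}
\title{Degree bounds for locally sparse coefficient surfaces over triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an additive model for high-dimensional functional time series, each coefficient surface can be fitted by a spline of degree $d$ and smoothness $C^r$ over a triangulation. The triangles on which the fit is nonzero then show where a predictor matters. We ask which pairs $(d,r)$ permit this. Let $d^*(r)$ be the least degree for which every shape-regular, quasi-uniform triangulation carries a nonzero $C^r$ spline inside each disc of radius a fixed multiple of the mesh size. The uniform grid gives the classical bound $d^*(r)\ge(3r+2)/2$. We prove that $1.885\,r-1/2<d^*(r)<1.8873\,(r+1)$ for all $r\ge1$, and we determine $d^*(r)$ exactly for $r\le30$. It equals $2r+1$ up to $r=4$ and drops to $2r$ at $r=5$. The lower bound is the main result, and it holds on almost every small perturbation of the uniform grid. On such a mesh, once it is fine and in the degrees covered, every estimator that satisfies the smoothness constraints exactly selects the wrong triangles for any nonzero surface supported away from the boundary, whatever the sample size. For periodic perturbations, it is also inconsistent in integrated squared error.
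\end{abstract}

\begin{keyword}
bivariate splines; high-dimensional functional time series; local oracle property; smoothness constraints; triangulation
\end{keyword}
\end{frontmatter}

\section{Introduction}

A model for high-dimensional functional time series (HDFTS) is easier to interpret if it shows which parts of one curve predict which parts of another. For regional mortality curves, this means finding the age ranges through which one region predicts another. \citet{WGS} address this question with coefficient surfaces that are polynomial on each triangle of a triangulation. A group bridge penalty removes individual triangles, and linear constraints make the remaining pieces join smoothly. Their Lemma~1 states an approximation rate on all shape-regular, quasi-uniform meshes, and their Theorem~3 states a local oracle property. Neither statement relates the degree $d$ to the order of smoothness $r$. However, removing triangles and imposing smoothness use up the same coefficients. In this paper, we study how large $d$ must be for the two to be compatible.

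Local sparsity in functional regression was developed by \citet{JWZ} and \citet{Lin}, among others, and \citet{BCS} extended it to function-on-function regression. For a univariate coefficient there is no conflict with smoothness, since B-splines of degree $r+1$ are $C^r$ and locally supported for any distinct knots.

Triangulations behave differently. On the uniform three-direction grid, compactly supported splines exist, and refinement gives convergence, exactly when $d\ge(3r+2)/2$ \citep{dBD}; see also \citet{CW}. For $d\ge3r+2$, locally supported splines give the full approximation order on every shape-regular mesh \citep{dBH,CHJ}. Below that degree the full order can be lost \citep{dBJ}, which already restricts Lemma~1 of \citet{WGS}. The monograph of \citet{LS} surveys this theory.

A related literature studies the dimension of spline spaces, starting from the lower bound of \citet{Sch}. \citet{Bil} and \citet{Whi} treated generic triangulations. \citet{DV} adapted Whiteley's argument to show that a generic closed vertex star carries only polynomials when $d\le(3r+1)/2$. \citet{SSY} showed that Schumaker's bound can be strict up to degree about $2.2r$. More recently, \citet{WDa} examined $C^2$ splines, including low degrees, \citet{ZDW} studied degree $2r+1$, and \citet{WDb} studied degree $3r+1$. For general $r$, the largest lower bound we know for the degree that guarantees local supports remains $(3r+2)/2$.

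We make three contributions. First, we raise this bound to $1.885\,r-1/2$. The obstruction occurs on almost every small perturbation of the uniform grid, so it is the uniform grid that is exceptional. Second, we show that the new bound is close to the truth. A dimension count of Schumaker's type gives an upper bound whose slope is larger by less than $0.13\%$, and our criterion matches that count exactly for every $r\le30$. Third, we convert the obstruction into lower bounds for selection and, on periodically perturbed grids, for estimation and forecasting. They concern surfaces supported away from the boundary and apply to every estimator that satisfies the constraints.

Several ingredients are borrowed. Describing a spline by its jumps, and examining an extreme vertex of its support, are classical \citep{CW}. Relations among powers of linear forms were described by \citet{GS}. \citet{SSY} coupled the relations at a vertex with conditions at its neighbors, and showed by counting that the resulting map is not surjective. We need a map of this kind to be injective, which counting cannot show. The new step is a degeneration of ten vertices that reduces injectivity to a ranking problem on the integers.

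Section~\ref{sec:model} describes the model and the meshes, and Section~\ref{sec:theory} states the results. Section~\ref{sec:count} solves the ranking problem. Section~\ref{sec:concl} discusses the scope of the results, and the remaining proofs are in the Appendix.

\section{Model specification and triangulations}\label{sec:model}

For regions $s=1,\dots,S$ and times $t=1,\dots,n$, the model of \citet{WGS} with lag one is
\begin{equation}\label{eq:model}
\X_{ts}(v)=\sum_{g=1}^S\int_0^1\beta_{sg}(u,v)\X_{t-1,g}(u)\,du+\epsilon_{ts}(v).
\end{equation}
We write $\Omega=[0,1]^2$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Omega)$.

\subsection{Bivariate splines and local sparsity}

Let $\Delta$ be a triangulation of $\Omega$ whose largest triangle has diameter $h$. We call it \emph{$K$-regular} if every triangle contains a disc of radius $h/K$. For a sequence of meshes, regularity with a fixed $K$ is equivalent to Assumption~7 of \citet{WGS}.

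The space $\Sp(\Delta)$ consists of the $C^r$ functions that are polynomials of total degree at most $d$ on each triangle. In terms of the Bernstein coefficients $\bm\gamma$, membership is the constraint $\bm H\bm\gamma=\bm0$ attached to objective~(4) of that paper. A \emph{constrained estimator} is any estimator with values in $\Sp(\Delta)$. It \emph{selects} the triangles on which it does not vanish identically.

We say that the degree $d$ \emph{permits local sparsity} at smoothness $r$ if, for every $K$, there is an $R$ with the following property. For every $K$-regular $\Delta$, each closed disc of radius $Rh$ in the interior of $\Omega$ contains the support of a nonzero element of $\Sp(\Delta)$. The least such degree is $d^*(r)$. If $d\le r$, every spline is a polynomial. We therefore take $d>r\ge1$ and write
\[
a=r+1,\qquad m=d-r .
\]

\subsection{Perturbed grids}

The uniform grid has vertices $\zeta\in\Z^2$ and edges in the directions $(1,0)$, $(0,1)$ and $(1,1)$. Fix $0<\varepsilon\le1/10$ and displacements $\omega_\zeta\in[-\varepsilon,\varepsilon]^2$. The mesh $\Delta_N(\omega)$ has the vertices $\zeta\in\{0,\dots,N\}^2$, joined as in the uniform grid. An interior vertex is placed at $(\zeta+\omega_\zeta)/N$ and a boundary vertex at $\zeta/N$.

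Each triangle keeps its orientation, has area at least $0.3/N^2$, and has diameter less than $2/N$. Since the boundary is fixed, $\Delta_N(\omega)$ is a triangulation of $\Omega$. It is $K$-regular for an absolute constant $K$.

\section{Theoretical results}\label{sec:theory}

Define
\begin{equation}\label{eq:D}
D(r)=\begin{cases}
2r+1,&1\le r\le4,\\
2r,&5\le r\le12,\\
2r-1,&13\le r\le21,\\
2r-2,&22\le r\le30.
\end{cases}
\end{equation}
The lower bounds use the following assumptions.

\begin{assumption}\label{as:deg}
Either $d\le1.885\,r-1/2$, or $r\le30$ and $d<D(r)$.
\end{assumption}

\begin{assumption}\label{as:mesh}
The $\omega_\zeta$ are uniform on $[-\varepsilon,\varepsilon]^2$. They are either (i) all independent, or (ii) independent for $\zeta\in\{0,1,2,3\}^2$ and repeated with period $4$ in both coordinates.
\end{assumption}

\begin{assumption}\label{as:beta}
The surface $\beta_{sg}\in L_2(\Omega)$ is nonzero, and its support has distance $\eta>0$ from $\partial\Omega$.
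\end{assumption}

The first result says that the selected triangles can never form an island in the interior of the square.

\begin{theorem}[Failure of local selection]\label{thm:1}
Under Assumptions~\ref{as:deg} and~\ref{as:mesh}, the following hold for almost every $\omega$.
\begin{enumerate}
\item[(a)] For every $N$ and every $f\in\Sp(\Delta_N(\omega))$, each connected component of the support of $f$ contains a point at distance less than $3/N$ from $\partial\Omega$.
\item[(b)] If Assumption~\ref{as:beta} holds and $N>5/\eta$, then every constrained estimator on $\Delta_N(\omega)$ either selects no triangle or selects a triangle on which $\beta_{sg}$ vanishes.
\end{enumerate}
\end{theorem}

Thus the probability of selecting exactly the active triangles is zero, for every sample size, penalty and tuning rule. The smallest case beyond the classical range is $(d,r)=(4,2)$. On the uniform grid this space contains a box spline supported on 24 triangles. After an arbitrarily small random perturbation, it contains no island of any size.

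The next result shows that Assumption~\ref{as:deg} cannot be weakened at all for $r\le30$, and can be weakened only slightly for larger $r$.

\begin{theorem}[Degree threshold]\label{thm:2}
For every $r\ge1$,
\[
1.885\,r-\frac12<d^*(r)<\frac{15+\sqrt{15}}{10}\,(r+1)<1.8873\,(r+1).
\]
For $1\le r\le30$, we have $d^*(r)=D(r)$.
\end{theorem}

Table~\ref{tab:compare} compares the threshold with the classical one. The two agree only for $r=1$.

\begin{table}[!htb]
\centering
\caption{Least degree that gives locally supported $C^r$ splines.}\label{tab:compare}
\begin{tabular}{@{}lrrrrrrrrr@{}}
\toprule
$r$&1&2&3&4&5&6&12&13&30\\
\midrule
Uniform grid, $\lceil(3r+2)/2\rceil$&3&4&6&7&9&10&19&21&46\\
All regular meshes, $d^*(r)$&3&5&7&9&10&12&24&25&58\\
\bottomrule
\end{tabular}
\end{table}

A fit could select the wrong triangles and still be close to the true surface. For periodic perturbations, this possibility is also excluded.

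\begin{theorem}[Failure of estimation and forecasting]\label{thm:3}
Under Assumptions~\ref{as:deg} and~\ref{as:mesh}(ii), the following hold for almost every $\omega$. The infima are over $f\in\Sp(\Delta_N(\omega))$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:beta}, $\liminf_{N\to\infty}\inf_f\|f-\beta_{sg}\|>0$.
\item[(b)] Every open disc in $\Omega$ contains the support of a nonzero $C^\infty$ surface $\beta$ with $\lim_{N\to\infty}\inf_f\|f-\beta\|=\|\beta\|$.
\item[(c)] Suppose that Assumption~\ref{as:beta} holds and that the curves in \eqref{eq:model} have finite second moments. Suppose also that $\epsilon_{t1},\dots,\epsilon_{tS}$ are standard Brownian motions, independent of each other and of the past. Then there is a $c>0$ such that, for all large $N$ and all fixed $f_1,\dots,f_S\in\Sp(\Delta_N(\omega))$, the excess forecast error satisfies
\[
\mathbb E\int_0^1\Big[\sum_{g'=1}^S\int_0^1(f_{g'}-\beta_{sg'})(u,v)\X_{tg'}(u)\,du\Big]^2dv\ge c .
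\]
\end{enumerate}
\end{theorem}

For the surfaces in (b), the approximation error in Lemma~1 of \citet{WGS} would be $O(h^{d+1})$. In fact, the best constrained spline is asymptotically no better than the zero surface.

\section{A counting criterion and its evaluation}\label{sec:count}

The lower bounds depend on $(d,r)$ through one combinatorial quantity. Choose a function $U:\{0,1,\dots\}\to\mathbb R$ and numbers $\alpha_3,\alpha_4,\alpha_5$. For $k\in\{3,4,5\}$, give the \emph{level} $i\ge0$ the score $U_k(i)=U(i)+\alpha_ki$. For $j>i$, let
\[
A_k(i,j)=\{0\le i'<j:\ U_k(i')\ge U_k(i)\}.
\]
We say that $(k,j)$ \emph{marks} the level $i$ if
\begin{equation}\label{eq:mark}
|A_k(i,j)|\le a-(k-1)j .
\end{equation}
When there are no ties, $(k,j)$ marks the $a-(k-1)j$ highest-scoring levels among $0,\dots,j-1$, or all of them if $kj\le a$.

Let $\nu_k(i)$ be the number of $j>i$ that satisfy \eqref{eq:mark}. The left side is nondecreasing in $j$ and the right side is decreasing, so these values are $j=i+1,\dots,i+\nu_k(i)$. Put
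\begin{equation}\label{eq:kappa}
\kappa(r)=\max_{U,\alpha_3,\alpha_4,\alpha_5}\ \min_{i\ge0}\ \{2i+\nu_3(i)+\nu_4(i)+\nu_5(i)\}.
\end{equation}
This is a nonnegative integer, and it is nondecreasing in $r$. The Appendix shows that islands are impossible whenever
\begin{equation}\label{eq:crit}
2m-a=2d-3r-1\le\kappa(r).
\end{equation}

\begin{lemma}\label{lem:count}
Assumption~\ref{as:deg} implies \eqref{eq:crit}.
\end{lemma}

The two subsections below prove this lemma. With one exception, we use $U(i)=-i^2$ and $\alpha_k=2\pi_k$, where
\begin{equation}\label{eq:centres}
\pi_k=c_ka-\tfrac12,\qquad(c_3,c_4,c_5)=(0.27,\ 0.205,\ 0.135).
\end{equation}
The score $U_k$ then ranks the levels by their closeness to $\pi_k$.

\subsection{All orders of smoothness}

Let $\xi=(i+\frac12)/a$. We always have $|A_k(i,j)|\le2|i-\pi_k|+1=2a|\xi-c_k|+1$. If $\xi\le c_k$, the levels below $i$ have lower scores, so also $|A_k(i,j)|\le j-i$. Inserting each bound in \eqref{eq:mark} and rounding down gives
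\begin{equation}\label{eq:round}
\nu_k(i)>a\,g_k(\xi)-\frac12-\frac1{k-1}.
\end{equation}
Here $g_k(\xi)$ is the largest of $0$, $(1-2|\xi-c_k|)/(k-1)-\xi$ and, when $\xi\le c_k$, $(1+\xi)/k-\xi$. Explicitly,
\begin{center}\small
\begin{tabular}{@{}llll@{}}
$g_3$:&$(1-2\xi)/3$ on $[0,.155]$,&$.23$ on $[.155,.27]$,&then $(.77-2\xi)_+$;\\[2pt]
$g_4$:&$(1-3\xi)/4$ on $[0,.128]$,&$(.59-\xi)/3$ on $[.128,.205]$,&then $(1.41-5\xi)_+/3$;\\[2pt]
$g_5$:&$(1-4\xi)/5$ on $[0,\frac7{120}]$,&$(.73-2\xi)/4$ on $[\frac7{120},.135]$,&then $(1.27-6\xi)_+/4$.
\end{tabular}
\end{center}
The function $\Gamma(\xi)=2\xi+g_3(\xi)+g_4(\xi)+g_5(\xi)$ is continuous and piecewise linear. For $\xi\ge0.27$, its first two terms already sum to at least $0.77$. Its values at the breakpoints in $[0,0.27]$, rounded down, are
\begin{center}\small
\begin{tabular}{@{}lcccccccc@{}}
\toprule
$\xi$&$0$&$7/120$&$.128$&$.135$&$.155$&$.205$&$127/600$&$.27$\\
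$\Gamma(\xi)$&$.7833$&$.7706$&$.7765$&$.78$&$.77$&$.7783$&$.7705$&$.79$\\
\bottomrule
\end{tabular}
\end{center}
Hence $\Gamma\ge0.77$ on $[0,\infty)$. Adding \eqref{eq:round} over $k$ and using $2i=2a\xi-1$, we obtain
\[
\kappa(r)>0.77a-\tfrac{43}{12}>0.77r-3 .
\]
If $d\le1.885\,r-1/2$, then $2d-3r-1\le0.77r-2<\kappa(r)+1$. Both ends are integers, so \eqref{eq:crit} holds.

\subsection{Smoothness up to thirty}

It suffices to take $d=D(r)-1$. On the four ranges in \eqref{eq:D}, the criterion then asks that $\kappa(r)$ be at least $r-1$, $r-3$, $r-5$ and $r-7$, respectively. This is trivial for $r=1$, and Table~\ref{tab:marks} verifies it for the listed $r$. Each omitted $r$ follows from the nearest smaller listed value, because $\kappa$ is nondecreasing.

For example, take $r=12$, so that $a=13$ and $(\pi_3,\pi_4,\pi_5)=(3.01,2.165,1.255)$. For $k=3$, each $j\le4$ marks all levels below it, $j=5$ marks $2,3,4$, and $j=6$ marks $3$. For $k=4$, each $j\le3$ marks all levels below it, and $j=4$ marks $2$. For $k=5$, each $j\le2$ marks all levels below it, and $j=3$ marks $1$. The totals at levels $0,\dots,4$ are $9,7,5,3,1$, so $\kappa(12)\ge9$. The other rows are obtained in the same way, which completes the proof of Lemma~\ref{lem:count}.

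\begin{table}[!htb]
\centering\footnotesize
\caption{The values $\nu_k(0),\nu_k(1),\dots$, without trailing zeros, and the minimum in \eqref{eq:kappa}. The row $r=21$ uses $U(i)=-i^2+4\cdot\mathbf 1\{i=1\}$ and $(\alpha_3,\alpha_4,\alpha_5)=(11,8,6)$. All other rows use \eqref{eq:centres}.}\label{tab:marks}
\begin{tabular}{@{}rlllr@{}}
\toprule
$r$&$\nu_3$&$\nu_4$&$\nu_5$&Minimum\\
\midrule
2&1&&&1\\
3&1&1&&2\\
4&1,1&1&1&3\\
\midrule
7&2,2,1&2,1&1&5\\
9&3,2,2,1&2,1,1&2,1&6\\
10&3,3,3,1&2,2,1&2,1&7\\
11&4,3,3,2&3,2,1&2,1&8\\
12&4,3,3,3,1&3,2,2&2,2&9\\
\midrule
15&5,4,4,4,3,1&4,3,2,2&3,2,1&11\\
17&6,5,4,4,4,3,1&4,3,3,2,1&3,3,2&12\\
18&6,5,5,4,4,4,2&4,4,3,3,1&3,3,2,1&13\\
19&6,6,5,5,5,4,2&5,4,3,3,2&4,3,2,1&14\\
20&7,6,5,5,5,5,3,1&5,4,3,3,2,1&4,3,3,1&15\\
21&7,6,6,5,5,5,4,2&5,4,4,3,3,1&4,4,2,2&16\\
\midrule
24&8,7,7,6,6,6,6,4,2&6,5,4,4,3,3,1&5,4,3,3,1&18\\
26&9,8,7,7,6,6,6,6,4,2&6,6,5,4,4,3,2&5,4,4,3,2&19\\
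27&9,8,8,7,6,6,6,6,5,3,1&7,6,5,4,4,4,2,1&5,4,4,3,2,1&20\\
28&9,9,8,7,7,7,7,7,5,3,1&7,6,5,5,4,4,3,1&5,5,4,4,2,1&21\\
29&10,9,8,8,7,7,7,7,6,4,2&7,6,6,5,4,4,3,2&6,5,4,4,3,1&22\\
30&10,9,9,8,7,7,7,7,7,5,3,1&7,7,6,5,5,4,4,2&6,5,4,4,3,2&23\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

A local oracle property for smooth splines that covers interior active regions and all regular meshes requires $d\ge d^*(r)$. Among the degrees $d\le5$ examined by \citet{WGS}, cubics and quartics permit local sparsity only up to $C^1$, and quintics up to $C^2$. In particular, their recommended degree $d=3$ is not ruled out when $r\le1$.

The results have three limitations. First, they concern constraints that are imposed exactly. The algorithm of \citet{WGS} appends $\bm H$ to the design matrix, which only penalizes violations. For its output, Theorem~\ref{thm:1} says that an island lying at least $3/N$ from the boundary cannot be $C^r$. Similarly, if the true surface is assumed to lie in the constrained space, Theorem~\ref{thm:1} shows that this assumption excludes all such islands.

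Second, for $d\ge d^*(r)$ we prove only that locally supported splines exist. We do not claim that they give a positive approximation order or an oracle property.

Third, a gap remains for $r>30$. We do not know whether $d^*(r)/r$ converges to $(15+\sqrt{15})/10$, although the exact agreement with the dimension count for $r\le30$ suggests that it does.

\section*{Appendix}

Let $\mathcal P_j$ denote the bivariate polynomials of degree at most $j$. For a directed interior edge $ww'$, let $\ell_{ww'}=\det(\,\cdot-w,\ w'-w)$. The \emph{jump} $p_{ww'}$ of a piecewise polynomial is its piece on the left of the edge minus its piece on the right. The function lies in $\Sp$ if and only if $p_{ww'}\in\ell_{ww'}^a\mathcal P_{m-1}$ for every interior edge. The jumps satisfy
\begin{equation}\label{eq:cycle}
p_{w'w}=-p_{ww'},\qquad\sum_{w'}p_{ww'}=0\quad\text{at each interior vertex }w.
\end{equation}
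Conversely, since $\Omega$ is simply connected, polynomials that satisfy \eqref{eq:cycle} are the jumps of a piecewise polynomial, unique up to adding a global polynomial \citep{CW}.

We need two facts about binary forms. The first is classical \citep[see][]{GS}, and the same argument proves both.

\begin{lemma}\label{lem:forms}
\begin{enumerate}
\item[(a)] Let $G_3,G_4,G_5$ be forms of degree $b$ in $(X,Y)$ with sum zero. Suppose that $(X+kY)^{b+1-t_k}$ divides $G_k$, where $t_k\ge0$ and $t_3+t_4+t_5\le b+1$. Then all three forms vanish.
\item[(b)] Let $0\le e\le k-1$ and $a-(k-1)j\ge1$. Suppose that $F=\sum_{i=0}^{j-1}\gamma_iY^iX^{a+j-1-i}$ satisfies
\begin{equation}\label{eq:ann}
\Big[\partial_X^{\,e}\prod_{l=1}^{k-e}(\partial_Y-l\,\partial_X)\Big]^jF=0 .
\end{equation}
If at most $a-(k-1)j$ of the $\gamma_i$ are nonzero, then $F=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write a form of degree $b$ as $G=\sum_{i=0}^b\widehat G_i\,Y^iX^{b-i}/\{i!(b-i)!\}$. Then $\partial_X$ deletes the last term of the sequence $(\widehat G_i)$, and $\partial_Y$ deletes the first. Suppose that $\prod_l(\partial_Y-\theta_l\partial_X)^{t_l}G=0$ for distinct $\theta_l>0$. The sequence then obeys a linear recurrence, so
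\begin{equation}\label{eq:exp}
\widehat G_i=\sum_lP_l(i)\,\theta_l^{\,i},\qquad\deg P_l<t_l,\quad0\le i\le b .
\end{equation}
Unless all the $P_l$ vanish, the right side has fewer than $\sum_lt_l$ real zeros. This standard fact follows by induction: divide by one exponential, differentiate, and apply Rolle's theorem.

In (a), $(\partial_Y-k\partial_X)^{t_k}G_k=0$, so $G_k$ has the sequence $P_k(i)k^i$ with $\deg P_k<t_k$. The sum of the three sequences has $b+1\ge\sum_kt_k$ zeros. Hence every $P_k$ vanishes.

In (b), the form $\partial_X^{ej}F$ has the sequence $\widehat F_0,\dots,\widehat F_{a+j-1-ej}$. It is of type \eqref{eq:exp} with $\sum_lt_l=(k-e)j$. The number of its zero terms is at least
\[
(a+j-ej)-\{a-(k-1)j\}=(k-e)j,
\]
so the whole sequence vanishes. It includes $\widehat F_0,\dots,\widehat F_{j-1}$, because $a>(k-1)j\ge ej$.
\end{proof}

We now describe the ten vertices. In the uniform grid, let $w_0$ be the vertex $(0,0)$, and define $w_k$ and $W_k$ as follows:
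\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
$k$&$w_k$&$W_k$\\
\midrule
3&$(-1,0)$&$w_5,\ (-2,0),\ (-2,-1)$\\
4&$(0,-1)$&$w_5,\ (1,-1),\ (0,-2),\ (-1,-2)$\\
5&$(-1,-1)$&$w_3,\ w_4,\ (-2,-1),\ (-2,-2),\ (-1,-2)$\\
\bottomrule
\end{tabular}
\end{center}
Order $\Z^2$ by the second coordinate, breaking ties by the first. The neighbors of $w_0$ that precede it are $w_3,w_4,w_5$. The set $W_k$ consists of the $k$ neighbors of $w_k$ that precede $w_0$. The six vertices other than $w_0,w_3,w_4,w_5$ are called \emph{outer}.

Give the ten vertices arbitrary positions in the plane. Let $\ell_k=\ell_{w_0w_k}$, and let $\mathcal D_k$ be the product of the derivatives along the $k$ vectors $w-w_k$, $w\in W_k$. Let $[p]_{k,j}$ be the homogeneous part of degree $a+j-1$ in the Taylor expansion of $p$ at $w_k$. Consider the linear system
\begin{equation}\label{eq:local}
p_3+p_4+p_5=0,\qquad\mathcal D_k^{\,j}[p_k]_{k,j}=0\quad(k=3,4,5;\ 1\le j\le m),
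\end{equation}
where $p_k=\ell_k^aq_k$ and the unknowns are $q_3,q_4,q_5\in\mathcal P_{m-1}$.

\begin{lemma}\label{lem:local}
If \eqref{eq:crit} holds, then for almost all positions of the ten vertices, system \eqref{eq:local} has only the zero solution.
\end{lemma}

\begin{proof}
The coefficients of \eqref{eq:local} are polynomials in the twenty coordinates. It is enough to find one position with only the zero solution, since some maximal minor is then a nonzero polynomial. This position need not come from a triangulation.

\emph{Step 1: a special position.} Choose $U$ and the $\alpha_k$ to attain \eqref{eq:kappa}. In coordinates $(x,y)$, put $w_0=(0,0)$ and $w_k=(-k,1)$, and let $z=1-y$. Then $\ell_k=x+ky$, and $(\ell_k,z)$ are affine coordinates centered at $w_k$.

The edges $w_3w_5$ and $w_4w_5$ lie on the line $z=0$. They account for $e_k$ of the directions at $w_k$, where $(e_3,e_4,e_5)=(1,1,2)$. For a parameter $\lambda>1$, prescribe the other directions at $w_k$ to be those of the lines $\ell_k+l\lambda^{-\alpha_k}z=0$, for $l=1,\dots,k-e_k$. Up to a nonzero factor,
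\begin{equation}\label{eq:Dk}
\mathcal D_k=\partial_{\ell_k}^{\,e_k}\prod_{l=1}^{k-e_k}\big(\partial_z-l\lambda^{-\alpha_k}\partial_{\ell_k}\big).
\end{equation}

We will show that, for some $\lambda$, these operators leave only the zero solution. This is sufficient. Indeed, the property survives a small change of the eight prescribed directions, so we may make them pairwise non-parallel. Each outer vertex is adjacent to one or two of the $w_k$. It can therefore be placed off $z=0$, on its prescribed line or at the intersection of its two prescribed lines.

\emph{Step 2: two decompositions.} The functions $z,\ell_k,y$ form a basis of $\mathcal P_1$. Hence there are unique coefficients $\gamma_{kij}$ such that
\[
p_k=\sum_{0\le i<j\le m}\gamma_{kij}\,z^i\,\ell_k^{\,a+j-1-i}\,y^{m-j}.
\]
Grouping the terms by $i$ gives
\[
p_k=\sum_iz^iG_{ki},\qquad G_{ki}=\sum_{j=i+1}^m\gamma_{kij}\,\ell_k^{\,a+j-1-i}y^{m-j}.
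\]
Each $G_{ki}$ is a form of degree $d-i$ in $(x,y)$. The monomials of degree $d$ in $x,y,z$ are linearly independent, so the first equation of \eqref{eq:local} yields
\begin{equation}\label{eq:rows}
G_{3i}+G_{4i}+G_{5i}=0\qquad(0\le i<m).
\end{equation}
Grouping the terms by $j$ gives
\[
p_k=\sum_jy^{m-j}F_{kj},\qquad F_{kj}=\sum_{i=0}^{j-1}\gamma_{kij}\,z^i\ell_k^{\,a+j-1-i}.
\]
We claim that
\begin{equation}\label{eq:cols}
\mathcal D_k^{\,j}F_{kj}=0\qquad(1\le j\le m).
\end{equation}

Let $\mathcal I_k$ be the space of polynomials $p$ that have no Taylor terms of degree below $a$ at $w_k$ and satisfy $\mathcal D_k^{\,j}[p]_{k,j}=0$ for $j\le m$. For a linear form $\ell$ centered at $w_k$, the commutator $[\mathcal D_k,\ell]$ has constant coefficients. Therefore
\[
\mathcal D_k^{\,j+1}(\ell F)=\ell\,\mathcal D_k^{\,j+1}F+(j+1)[\mathcal D_k,\ell]\,\mathcal D_k^{\,j}F,
\]
which shows that $\mathcal I_k$ is an ideal. It contains $p_k$. If it contains $F_{k1},\dots,F_{k,j-1}$, then it contains $\sum_{j'\ge j}y^{m-j'}F_{kj'}$. Since $y(w_k)=1$, the part of degree $a+j-1$ of this sum is $F_{kj}$, so $F_{kj}\in\mathcal I_k$. Induction gives \eqref{eq:cols}.

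\emph{Step 3: a bound that is uniform in $\lambda$.} Substitute $X=\ell_k$ and $Y=\lambda^{-\alpha_k}z$. By \eqref{eq:Dk} and \eqref{eq:cols}, the vector $(\lambda^{\alpha_ki}\gamma_{kij})_{i<j}$ solves \eqref{eq:ann} with $e=e_k$. That system does not involve $\lambda$.

Let $A\subset\{0,\dots,j-1\}$ satisfy $1\le|A|\le a-(k-1)j$. By Lemma~\ref{lem:forms}(b), a solution of \eqref{eq:ann} is determined linearly by its coordinates outside $A$. Hence
\begin{equation}\label{eq:dom}
\max_{i\in A}\lambda^{\alpha_ki}|\gamma_{kij}|\le C\max_{i<j,\ i\notin A}\lambda^{\alpha_ki}|\gamma_{kij}|,
\end{equation}
where $C$ does not depend on $\lambda$ and an empty maximum is zero.

\emph{Step 4: the dominant level.} Suppose that a nonzero solution exists for every $\lambda$. Scale it so that
\[
\max_{k,i,j}\lambda^{-U(i)}|\gamma_{kij}|=1 .
\]
Along some sequence $\lambda\to\infty$, the maximum is attained at a fixed level $i_*$, and the forms $\lambda^{-U(i_*)}G_{ki_*}$ converge. Their limits $G_3,G_4,G_5$ are not all zero, and they sum to zero by \eqref{eq:rows}.

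Suppose that $j\le m$ and that $(k,j)$ marks $i_*$. Apply \eqref{eq:dom} with $A=A_k(i_*,j)$, which contains $i_*$. Every level $i<j$ outside $A$ has a strictly lower score, so
\[
\lambda^{-U(i_*)}|\gamma_{ki_*j}|\le C\max_{i<j,\ i\notin A}\lambda^{U_k(i)-U_k(i_*)}\longrightarrow0 .
\]

First let $2m>a$. Every $j$ that satisfies \eqref{eq:mark} has $j<a/2<m$. The coefficients of $G_k$ with $j=i_*+1,\dots,i_*+\nu_k(i_*)$ therefore vanish, and $\ell_k^{\,a+\nu_k(i_*)}$ divides $G_k$. In Lemma~\ref{lem:forms}(a), take $b=d-i_*$ and $t_k=m-i_*-\nu_k(i_*)\ge0$. By \eqref{eq:crit},
\[
t_3+t_4+t_5\le3(m-i_*)-(2m-a-2i_*)=m+a-i_*=b+1 .
\]
If instead $2m\le a$, take $t_k=m-i_*$, and again $\sum_kt_k\le b+1$. In both cases, Lemma~\ref{lem:forms}(a) gives $G_3=G_4=G_5=0$, a contradiction.
\end{proof}

\noindent\textit{\textbf{Proof of Theorem~\ref{thm:1}}}:
\begin{proof}
The ten vertices are distinct modulo $4\Z^2$. Under either part of Assumption~\ref{as:mesh}, the positions $\zeta+\omega_\zeta$ of any translate of them therefore have a joint density. By Lemmas~\ref{lem:count} and~\ref{lem:local}, for almost every $\omega$, system \eqref{eq:local} has only the zero solution at each of the countably many translates. Fix such an $\omega$. Scaling by $1/N$ preserves this property.

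Suppose that a component of the support of $f$ lies in $[3/N,1-3/N]^2$. The components are finitely many disjoint compact sets, so setting $f$ to zero outside this component leaves a nonzero spline. That spline is not a global polynomial, and hence it has a nonzero jump.

Let $w_0$ be the last vertex, in the order defined above, that is an endpoint of an edge with a nonzero jump. Its index lies in $\{3,\dots,N-3\}^2$, so the ten vertices attached to it are all interior. Only the jumps $p_k=p_{w_0w_k}$, $k=3,4,5$, can be nonzero at $w_0$. They are not all zero, and they sum to zero by \eqref{eq:cycle}.

At $w_k$, all edges to vertices later than $w_0$ have zero jumps. Thus \eqref{eq:cycle} gives $p_k=\sum_{w\in W_k}p_{w_kw}$. It follows that $[p_k]_{k,j}=\sum_{w\in W_k}\ell_{w_kw}^aQ_w$, where each $Q_w$ is a form of degree $j-1$ centered at $w_k$. The derivative along $w-w_k$ annihilates $\ell_{w_kw}$, so its $j$th power annihilates $\ell_{w_kw}^aQ_w$. Hence $\mathcal D_k^{\,j}[p_k]_{k,j}=0$. We have found a nonzero solution of \eqref{eq:local}, and this contradiction proves (a).

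By (a), a nonzero estimate selects a triangle that contains a point within $3/N$ of $\partial\Omega$. The whole triangle lies within $5/N<\eta$ of $\partial\Omega$, so $\beta_{sg}$ vanishes on it. This proves (b).
\end{proof}

\noindent\textit{\textbf{Proof of Theorem~\ref{thm:2}}}:
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:1}(a), applied to a disc at the center of $\Omega$ with $N$ large. For the upper bounds, we localize the count of \citet{Sch}. We show that $d$ permits local sparsity whenever
\[
\chi=m(m-r)+\sum_{j=1}^m(a-5j)_+>0 .
\]

Take a $K$-regular mesh and a closed disc of radius $Rh$ in the interior of $\Omega$, with $R\ge2$. Let $V$ be the number of vertices in the disc, and let $E$ be the number of edges with both ends there. Let $T$ be the number of triangles with three vertices in the disc, and $T'$ the number with one or two. Comparing areas gives $T\ge(R-1)^2$ and $T'\le4K^2R$. Summing the angles at the $V$ vertices gives $T\le2V\le T+T'$. If $k_w$ is the number of mesh edges at $w$, it follows that
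\[
2E\ge3T\ge6V-3T',\qquad\sum_wk_w\le3T+2T'\le6V+2T',
\]
where $w$ runs over the vertices in the disc.

Assign an unknown jump to each of the $E$ edges, and zero to all other edges. Each unknown jump has $B=m(m+1)/2$ coefficients. At $w$, the part of degree $a+j-1$ of the sum in \eqref{eq:cycle} lies in a space of dimension at most $\min(k_wj,a+j)$. So $w$ imposes at most
\[
\Phi(k_w)=\sum_{j=1}^m\min(k_wj,\ a+j)
\]
conditions. The function $\Phi$ is concave with slopes in $[0,B]$, which gives $\sum_w\Phi(k_w)\le V\Phi(6)+2BT'$. Moreover,
\[
3B-\Phi(6)=\sum_{j=1}^m\{2j-a+(a-5j)_+\}=\chi .
\]
The solutions of \eqref{eq:cycle} thus form a space of dimension at least $\chi V-\frac72BT'$. This is positive once $R$ exceeds a constant that depends only on $K$, $d$ and $r$.

A nonzero solution defines a spline that is not a polynomial. All its edges with nonzero jumps lie in the disc, so it equals one polynomial on the connected complement of the disc. Subtracting that polynomial gives the required spline.

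It remains to evaluate $\chi$. In every case below we have $m\ge a/5$, so the sum in $\chi$ equals $\sigma(a)=\sum_{j\ge1}(a-5j)_+$. The trapezoidal rule for the convex function $(a-5x)_+$ gives $\sigma(a)\ge a^2/10-a/2$. Hence
\[
\chi\ge\Big(m^2-ma+\frac{a^2}{10}\Big)+\Big(m-\frac a2\Big),
\]
which is positive for $m\ge\vartheta a$, where $\vartheta=(5+\sqrt{15})/10$. Therefore $d^*(r)\le r+\lceil\vartheta a\rceil<(1+\vartheta)(r+1)$.

Finally, take $d=D(r)$. On the four ranges in \eqref{eq:D}, $\chi$ equals
\[
r+1,\qquad\sigma(r+1),\qquad\sigma(r+1)-(r-1),\qquad\sigma(r+1)-2(r-2).
\]
At $r=1,5,13,22$, these values are $2,1,1,2$, respectively. Each expression increases on its range, because $\sigma(a+1)-\sigma(a)=\lfloor a/5\rfloor$. Thus $d^*(r)\le D(r)$.
\end{proof}

\noindent\textit{\textbf{Proof of Theorem~\ref{thm:3}}}:
\begin{proof}
Following the duality approach used for the uniform grid \citep{dBD,dBJ}, we construct functionals that annihilate the spline space. Fix a periodic $\omega$ for which Theorem~\ref{thm:1} holds. Consider the periodic triangulation of the plane with vertices $\zeta+\omega_\zeta$. It carries no nonzero compactly supported spline, because a scaled translate of such a spline would contradict Theorem~\ref{thm:1}(a).

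Collect the Bernstein coefficients of the 32 triangles of the period cell $\zeta\in\Z^2$ in a vector $\bm\gamma(\zeta)$. The smoothness constraints take the form $\bm H(\tau)\bm\gamma=\bm0$, where $\bm H(\tau)$ is a matrix of Laurent polynomials in the two shift operators $\tau=(\tau_1,\tau_2)$. A relation among its columns with Laurent polynomial coefficients would give a finitely supported solution. Hence $\bm H(\tau)$ has full column rank, and it has a nonzero maximal minor $\rho(\tau)=\sum_\zeta\rho_\zeta\tau^\zeta$.

The adjugate of the corresponding submatrix gives a Laurent polynomial matrix $\bm G$ with $\bm G(\tau)\bm H(\tau)=\rho(\tau)\bm I$. Only finitely many shifts occur in this identity. After scaling, there is therefore a constant $C$ such that every $f\in\Sp(\Delta_N(\omega))$ satisfies
\begin{equation}\label{eq:diff}
\sum_\zeta\rho_\zeta\,f(\bm x+4\zeta/N)=0\qquad\text{whenever }\operatorname{dist}(\bm x,\partial\Omega)\ge C/N,\ \bm x\in\Omega.
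\end{equation}

The entire function $\bm\xi\mapsto\sum_\zeta\rho_\zeta e^{-4\zeta\cdot\bm\xi}$ is not identically zero. Let $P$ be its first nonzero homogeneous Taylor term, and let $\mu$ be the degree of $P$. For $\phi\in C_c^\infty((0,1)^2)$, put
\[
\psi_N=N^\mu\sum_\zeta\rho_\zeta\,\phi(\,\cdot-4\zeta/N),\qquad\psi=P(\partial)\phi .
\]
By Taylor's formula, $\psi_N\to\psi$ uniformly, together with all derivatives. For large $N$, the function $\psi_N$ is supported in the open square, and \eqref{eq:diff} gives $\langle f,\psi_N\rangle=0$ for every spline $f$. Consequently, for every $\beta\in L_2(\Omega)$ and whenever $\psi\ne0$,
\begin{equation}\label{eq:dist}
\liminf_{N\to\infty}\ \inf_f\|f-\beta\|\ge\frac{|\langle\beta,\psi\rangle|}{\|\psi\|}.
\end{equation}

For (a), suppose that $\langle\beta_{sg},P(\partial)\phi\rangle=0$ for all $\phi$. Then $P(-\partial)\beta_{sg}=0$ as a distribution on the open square, and by Assumption~\ref{as:beta} also on the whole plane. Taking Fourier transforms gives $\beta_{sg}=0$, a contradiction. So some $\phi$ makes the right side of \eqref{eq:dist} positive.

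For (b), take any nonzero $\phi$ supported in the given disc, and let $\beta=P(\partial)\phi$. It is nonzero by the same Fourier argument. The lower limit in \eqref{eq:dist} is at least $\|\beta\|$, and $f=0$ attains this value.

For (c), let $J(u,v)=\int_u^1(f_g-\beta_{sg})(u',v)\,du'$. The contribution of $\epsilon_{tg}$ to the sum in brackets is centered and independent of the rest of that sum. The excess error is therefore at least
\[
\mathbb E\int_0^1\Big[\int_0^1(f_g-\beta_{sg})(u,v)\,\epsilon_{tg}(u)\,du\Big]^2dv=\|J\|^2,
\]
by the It\^o isometry. Take $\phi$ as in (a). For large $N$, integration by parts gives
\[
\langle J,\partial_u\psi_N\rangle=\langle f_g-\beta_{sg},\psi_N\rangle=-\langle\beta_{sg},\psi_N\rangle .
\]
Thus $\|J\|\ge|\langle\beta_{sg},\psi_N\rangle|/\|\partial_u\psi_N\|$. The right side does not depend on the fitted surfaces, and it converges to $|\langle\beta_{sg},\psi\rangle|/\|\partial_u\psi\|>0$.
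\end{proof}

\end{document}
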